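# THE SHARP HÖLDER EXPONENT FOR A RELAXED PROJECTION ALGORITHM FOR MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Chen gave a relaxed projection algorithm, with step sizes bounded away from zero, which finds the minimum-norm solution of the variational inequality for an inverse-strongly monotone mapping in a Hilbert space. We determine how much Hölder continuity this algorithm needs when the mapping is only monotone. With any constant step size and one fixed choice of the other parameters, it converges strongly for every solvable problem with Hölder exponent $\nu>1/3$. For $\nu=1/3$, every admissible choice of parameters fails on some strongly monotone problem in an infinite-dimensional space. For a constant step size and power-law weights, we find the exact region of convergence for each $\nu$.

*Mathematics Subject Classification*: 47H05, 47J20, 47J25.
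*Key words and phrases*: Metric projection, Monotone mapping, Hölder continuity, Variational inequality, Minimum-norm solution.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. A mapping $A:C\to H$ is *monotone* if
$$\langle Ax-Ay,x-y\rangle\ge0,\quad\forall x,y\in C.$$
It is *strongly monotone*, or *$\alpha$-inverse-strongly monotone*, if the right side can be replaced by $\alpha\|x-y\|^2$, or by $\alpha\|Ax-Ay\|^2$, with $\alpha>0$. We write $VI(C,A)$ for the set of $x^*\in C$ such that
$$\langle Ax^*,v-x^*\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$

Let $A$ be $\alpha$-inverse-strongly monotone and let $S:C\to C$ be nonexpansive, with fixed point set $F(S)$. Modifying a weakly convergent scheme of Takahashi and Toyoda [15], Yao, Liou and Chen [18] introduced the iteration
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C[\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)].\tag{1.2}$$
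For suitable parameters, with $\lambda_n$ in a compact subinterval of $(0,2\alpha)$, they proved strong convergence to $P_{F(S)\cap VI(C,A)}(u)$ whenever the intersection is nonempty. The case $S=I$ is
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C[\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)],\tag{1.3}$$
and for $u=0$ it finds the minimum-norm solution of (1.1).

In [18, Remark 3.9], this last result is said to need no continuity assumption on $A$. An inverse-strongly monotone mapping is, however, automatically Lipschitz continuous. This leads to the following question.

**Question 1.1.** Suppose that $A$ is only monotone and that $\lambda_n$ stays away from zero. How much continuity of $A$ does (1.3) really need?

Several related results are known. If $\lambda_n\to0$ is allowed, the iterative regularization of Bakushinskii and Polyak [1] and Bruck [3] handles even discontinuous mappings; see also [17]. With a fixed step size, the regularized forward-backward method of [2] again assumes inverse-strong monotonicity. Chen, Kelley and Wang [4] treat Hölder mappings under a condition of strong monotonicity type, with a step size that depends on the desired accuracy.

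The closest work to ours starts with Fukushima [6]. He showed that $P_C(x-\lambda Ax)-x$ is a descent direction for a regularized gap function when $A$ is continuously differentiable with positive definite Jacobian. Descent methods of this kind, with line searches, were extended to monotone mappings in [19] and to locally Lipschitz mappings in [11, 13]. Hough [8] proved convergence of the Frank–Wolfe method with prescribed vanishing weights for monotone $C^1$ mappings on compact convex sets. We know of no earlier answer to Question 1.1.

For $0<\nu\le1$, we call $A$ *$\nu$-Hölder* if, for some $L>0$,
$$\|Ax-Ay\|\le L(\|x-y\|^\nu+\|x-y\|),\quad\forall x,y\in C.\tag{1.4}$$
On bounded sets this is the usual notion, and the class grows as $\nu$ decreases. We call the parameters *admissible* if
$$\alpha_n,\beta_n\in[0,1],\qquad\sup_n\alpha_n<1,\qquad0<\inf_n\lambda_n\le\sup_n\lambda_n<\infty.$$
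We call them *$\nu$-universal* if (1.3) converges strongly to $P_{VI(C,A)}(u)$ for all $H$, $C$, $u\in H$, $x_0\in C$ and all monotone $\nu$-Hölder mappings $A$ with $VI(C,A)\ne\emptyset$.

Our first purpose is to prove that **admissible $\nu$-universal parameters exist if and only if $\nu>1/3$**. Above this threshold one choice works for all $\nu$, all $L$ and all constant step sizes. It has $\beta_n\to1$ and involves no line search.

Our second purpose is to find the exact balance between the parameters. Put
$$\gamma(\nu)=\frac{3\nu-1}{1-\nu}\quad\text{if }0<\nu<\tfrac12,\qquad\gamma(\nu)=1\quad\text{if }\tfrac12\le\nu\le1.$$
For $p,q,\lambda>0$, we prove that $\alpha_n=(n+2)^{-p}$, $\beta_n=1-(n+2)^{-q}$, $\lambda_n=\lambda$ are $\nu$-universal if and only if
$$p+q\le1\quad\text{and}\quad p<\gamma(\nu)q.\tag{1.5}$$

**Remark 1.2.** Our Lyapunov function is built from Fukushima's gap function. A direct estimate bounds its error in one step by a multiple of $(1-\beta_n)^{2\nu}$, which is of no use for $\nu\le1/2$. The main new ingredient is Lemma 3.2, which uses monotonicity at all scales to bound the sum of these errors. Its last step is an iteration of Campanato type [7]. The comparison of dissipation at different scales was suggested by the proof of Constantin, E and Titi [5] of energy conservation for the Euler equations.

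## 2. PRELIMINARIES

The metric projection $P_C$ satisfies, for all $z,z'\in H$ and $v\in C$,

(i) $\langle z-P_Cz,v-P_Cz\rangle\le0$;

(ii) $\|P_Cz-P_Cz'\|^2\le\langle z-z',P_Cz-P_Cz'\rangle\le\|z-z'\|^2$.

Moreover, $P_Cz$ is the maximizer in
$$\Phi(z)=\max_{y\in C}\{\langle z,y\rangle-\tfrac12\|y\|^2\}.$$

We shall use three lemmas.

**Lemma 2.1** ([16]). *Let $\xi_n\ge0$ satisfy $\xi_{n+1}\le(1-\Gamma_n)\xi_n+\Gamma_n\delta_n$, where $\Gamma_n\in[0,1]$, $\sum_n\Gamma_n=\infty$ and $\limsup_n\delta_n\le0$. Then $\xi_n\to0$.*

**Lemma 2.2** (Minty's lemma, see [9]). *Let $A:C\to H$ be monotone and continuous. A point $x\in C$ belongs to $VI(C,A)$ if and only if $\langle Av,v-x\rangle\ge0$ for all $v\in C$. In particular, $VI(C,A)$ is closed and convex.*

The third lemma is an extension theorem of the type studied by Minty [12], and the proof follows his approach.

**Lemma 2.3.** *Let $2<\kappa\le4$ and $c>0$. Let $\mathcal G\subset H\times H$ be nonempty and satisfy*
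$$\langle a-a',x-x'\rangle\ge c\|a-a'\|^\kappa,\quad\forall(x,a),(x',a')\in\mathcal G.\tag{2.1}$$
*Then $\mathcal G$ lies in the graph of a monotone, $\frac1{\kappa-1}$-Hölder mapping $A:H\to H$.*

*Proof.* We first show that every finite convex combination $\bar a=\sum_i\mu_ia_i$ satisfies
$$\sum_{i,j}\mu_i\mu_j\|a_i-a_j\|^\kappa\ge2\sum_i\mu_i\|a_i-\bar a\|^\kappa.\tag{2.2}$$
For the exponent $2$ there is equality. Hence, with $\psi(r)=e^{-r}-1+r$ and $s>0$,
$$\begin{aligned}&\sum_{i,j}\mu_i\mu_j\psi(s\|a_i-a_j\|^2)-2\sum_i\mu_i\psi(s\|a_i-\bar a\|^2)\\&\quad=\sum_{i,j}\mu_i\mu_je^{-s\|a_i-a_j\|^2}-2\sum_i\mu_ie^{-s\|a_i-\bar a\|^2}+1\ge0,\end{aligned}$$
because the Gaussian kernel is positive definite on $H$ [14]. For $2<\kappa<4$, the integral $\int_0^\infty\psi(sr^2)s^{-1-\kappa/2}ds$ is a positive constant times $r^\kappa$. Integration gives (2.2), and the case $\kappa=4$ follows by continuity.

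By Zorn's lemma we may take $\mathcal G$ maximal subject to (2.1). Fix $x\in H$. For $(x',a')\in\mathcal G$, the set
$$K(x',a')=\{a\in H:c\|a'-a\|^\kappa\le\langle a'-a,x'-x\rangle\}$$
is closed, convex and bounded. For finitely many $(x_i,a_i)\in\mathcal G$, (2.1) and (2.2) give
$$\sum_i\mu_i\langle a_i-\bar a,x_i-x\rangle=\frac12\sum_{i,j}\mu_i\mu_j\langle a_i-a_j,x_i-x_j\rangle\ge c\sum_i\mu_i\|a_i-\bar a\|^\kappa.$$
So $\bar a\in K(x_i,a_i)$ for some $i$ with $\mu_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [10], applied on the simplex of weights, shows that these finitely many sets intersect. By weak compactness, all the sets $K(x',a')$ have a common point $a$. Maximality gives $(x,a)\in\mathcal G$.

Finally, (2.1) implies $c\|a-a'\|^{\kappa-1}\le\|x-x'\|$. Thus $\mathcal G$ is the graph of a mapping with the required properties. ∎

## 3. MAIN RESULTS

Throughout this section the parameters are admissible, and $t_n=1-\beta_n$. We write (1.3) as follows.

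**Algorithm 3.1.** Given $u\in H$ and $x_0\in C$, set
$$z_n=\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n),\quad y_n=P_Cz_n,\quad x_{n+1}=x_n+t_n(y_n-x_n).\tag{3.1}$$

In the convergence proof we shall reduce to $u=0$ and $\lambda_n=1$. In that case, for monotone $A$, we put
$$a_n=Ax_n,\qquad w_n=x_n-a_n,\qquad d_n=y_n-x_n,\qquad D_n=\langle a_{n+1}-a_n,d_n\rangle,$$
$$f_n=x_n-z_n=\alpha_nx_n+(1-\alpha_n)a_n,$$
$$B_{ij}=\Phi(z_j)-\langle z_j,y_i\rangle+\tfrac12\|y_i\|^2=\Phi(z_j)-\Phi(z_i)-\langle y_i,z_j-z_i\rangle.\tag{3.2}$$
Then $z_n=(1-\alpha_n)w_n$, $B_{ij}\ge0$ and $B_{ii}=0$. Monotonicity gives $D_n\ge0$ whenever $t_n>0$. By property (ii),
$$\|y_i-y_j\|^2\le B_{ij}+B_{ji}=\langle z_i-z_j,y_i-y_j\rangle\le\|z_i-z_j\|^2.\tag{3.3}$$

**Lemma 3.2.** *Let $1/3<\nu<1/2$, $\gamma=\gamma(\nu)$ and $L,M,\theta>0$. There is a constant $\Lambda=\Lambda(\nu,L,M,\theta)$ with the following property. Let $A:C\to H$ be monotone and satisfy (1.4), and let $u=0$ and $\lambda_n=1$. Let $t,\alpha\in(0,1/2]$ and let $N$ be an integer with $1\le N\le1/t$. Assume that*
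$$t/2\le t_n\le t,\qquad\alpha_n\le\alpha,\qquad\|x_n\|,\|y_n\|,\|a_n\|\le M\qquad(0\le n\le N),$$
$$|t_{n+1}-t_n|\le t^2,\qquad|\alpha_{n+1}-\alpha_n|\le t\alpha\qquad(0\le n<N).$$
*Then*
$$\sum_{n=0}^{N-1}B_{n,n+1}\le\theta\Big(\alpha+\sum_{n=0}^{N-1}D_n\Big)+\Lambda t^\gamma.$$

*Proof.* The letter $c$ denotes constants depending only on $\nu,L,M$. We shall choose an integer $K\ge2$ at the end, and constants $c_K$ may also depend on $K$. Note that
$$0<\gamma<2\nu<1,\qquad1+\gamma=\frac{2\nu}{1-\nu}.$$
For integers $r\ge1$ put
$$Q(r)=\max_{1\le k\le r}\sum_{n=0}^{N-k}(B_{n,n+k}+B_{n+k,n}),\qquad E=\alpha+\sum_{n=0}^{N-1}D_n,$$
where empty sums are zero. It suffices to bound $Q(1)$. For $0\le i,j\le N$ we have $\|x_i-x_j\|\le2M|i-j|t$, and hence $\|z_i-z_j\|\le c(|i-j|t)^\nu$. By (3.3),
$$B_{ij}\le c(|i-j|t)^{2\nu}\le c(|i-j|t)^\gamma.\tag{3.4}$$

**Step 1.** Put $W_{ij}=\langle a_j-a_i,x_j-x_i\rangle\ge0$. We show that
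$$\sum_{i=0}^{N-k}W_{i,i+k}\le ckt\,(kE+Q(k)),\qquad1\le k\le N.\tag{3.5}$$

Let $\rho_n=\prod_{m<n}\beta_m$ and $\omega_m=\rho_{m+1}^{-1}-\rho_m^{-1}=t_m/\rho_{m+1}$. Since $(1-t)^{1/t}\ge1/4$, we have $\rho_n\in[1/4,1]$ and $\omega_m\in[t/2,4t]$. For $0\le i<j=i+k\le N$,
$$\frac{kt}8\le\rho_i-\rho_j\le kt,\qquad\frac{x_j}{\rho_j}-\frac{x_i}{\rho_i}=\sum_{m=i}^{j-1}\omega_my_m.\tag{3.6}$$
Set $\Psi_n=\rho_n^{-1}(\Phi(z_n)-\langle z_n,x_n\rangle)+\frac12\sum_{m<n}\omega_m\|y_m\|^2$. From (3.2) and (3.6),
$$\begin{aligned}\sum_{m=i}^{j-1}\omega_mB_{mj}&=\Psi_j-\Psi_i-\rho_i^{-1}[\Phi(z_j)-\Phi(z_i)-\langle z_j-z_i,x_i\rangle],\\\sum_{m=i}^{j-1}\omega_mB_{mi}&=\Psi_j-\Psi_i-\rho_j^{-1}[\Phi(z_j)-\Phi(z_i)-\langle z_j-z_i,x_j\rangle].\end{aligned}$$
Multiply these identities by $\rho_i$ and $\rho_j$ respectively, and subtract. Since $z_n=x_n-f_n$, we obtain
$$\begin{aligned}F_{ij}&:=\frac{\langle f_j-f_i,x_j-x_i\rangle}{\rho_i-\rho_j}\\&=\frac{\|x_j-x_i\|^2}{\rho_i-\rho_j}-(\Psi_j-\Psi_i)+\sum_{m=i}^{j-1}\frac{\omega_m(\rho_iB_{mj}-\rho_jB_{mi})}{\rho_i-\rho_j}.\end{aligned}$$
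The last sum is nonnegative when $j=i+1$. The terms $\Psi_j-\Psi_i$ telescope, and the Cauchy–Schwarz inequality gives
$$\frac{\|x_j-x_i\|^2}{\rho_i-\rho_j}\le\sum_{n=i}^{j-1}\frac{\|x_{n+1}-x_n\|^2}{\rho_n-\rho_{n+1}}.$$
Therefore
$$F_{ij}\le\sum_{n=i}^{j-1}F_{n,n+1}+\frac ck\sum_{m=i}^{j-1}B_{mj}.$$
On the other hand,
$$f_j-f_i=\alpha_i(x_j-x_i)+(1-\alpha_i)(a_j-a_i)+(\alpha_j-\alpha_i)w_j.$$
This gives $F_{ij}\ge W_{ij}/(2kt)-ckt\alpha$ and $F_{n,n+1}\le c(D_n+t\alpha)$. Hence
$$W_{i,i+k}\le ckt\Big(\sum_{n=i}^{i+k-1}(D_n+t\alpha)+\frac1k\sum_{s=1}^kB_{i+k-s,i+k}\Big).$$
Summing over $i$ and using $Nt\le1$, we get (3.5).

**Step 2.** We test monotonicity at a point near $x_n$. Let $1\le k\le r$, $\ell=Kr$ and $\tau=\ell t$, and assume for now that $3\ell\le N$. Put
$$J=\{2\ell,\dots,N-\ell\},\qquad\phi_s=\ell^{-2}\max\{\ell-|s-\ell|,0\}\quad(s\in\mathbb Z).$$
The weights $\phi_s$ vanish unless $0<s<2\ell$. They sum to $1$ and do not exceed $1/\ell$. For any sequence write $\Delta\xi_n=\xi_{n+k}+\xi_{n-k}-2\xi_n$. For $n\in J$ define
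$$h_n=y_n-\sum_s\phi_sy_{n-s},\qquad v_n=x_n+\frac\tau8h_n,$$
$$\eta_n=\|h_n\|+\frac1k\sum_{m=n-k}^{n-1}\|y_{m+k}-y_m\|+\tau.$$
By (3.6), $x_n=\rho_nx_0+\sum_{m<n}\rho_n\omega_my_m$ is a convex combination in which every $y_m$ has weight at least $t/8$. Since $\tau\phi_s/8\le t/8$, it follows that $v_n\in C$.

We have $\|Av_n-a_n\|\le c(\tau\eta_n)^\nu$. Also, since $|t_{m+k}-t_m|\le kt^2$,
$$\|\Delta x_n\|=\Big\|\sum_{m=n-k}^{n-1}(t_{m+k}d_{m+k}-t_md_m)\Big\|\le c\tau\eta_n.$$
Adding the two inequalities $\langle Av_n-a_{n\pm k},v_n-x_{n\pm k}\rangle\ge0$ gives
$$0\le W_{n-k,n}+W_{n,n+k}-\frac\tau8\langle\Delta a_n,h_n\rangle+\Big\langle Av_n-a_n,\frac\tau4h_n-\Delta x_n\Big\rangle.$$
Moreover, $\|\Delta z_n+(1-\alpha_n)\Delta a_n\|\le c\tau$. As $\tau\le\min\{1,\eta_n\}$, we have $\tau\eta_n\le\tau^{2\nu}\eta_n\le\tau^\nu\eta_n^{1+\nu}$. Consequently,
$$-\langle\Delta z_n,h_n\rangle\le\frac8\tau(W_{n-k,n}+W_{n,n+k})+c\tau^\nu\eta_n^{1+\nu}.$$
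By Young's inequality the last term is at most $K^{-2}\eta_n^2+c_K\tau^{1+\gamma}$. By (3.3) and Jensen's inequality,
$$\sum_{n\in J}\eta_n^2\le6Q(2\ell)+3N\tau^2.$$
Using (3.5) and $N\tau\le\ell$, we arrive at
$$-\sum_{n\in J}\langle\Delta z_n,h_n\rangle\le\frac cK(rE+Q(r))+\frac6{K^2}Q(2\ell)+c_K\ell\tau^\gamma.\tag{3.7}$$

**Step 3.** We derive a recursion for $Q$. By (3.2), for $n\in J$,
$$B_{n,n+k}+B_{n,n-k}=-\langle\Delta z_n,h_n\rangle+\sum_m\phi_{n-m}(B_{m,n+k}+B_{m,n-k}-2B_{mn}).\tag{3.8}$$
Sum over $n\in J$ and group the double sum according to $m$. If $2\ell\le m\le N-3\ell$, then every $n$ with $\phi_{n-m}\ne0$ lies in $J$. Such an index $m$ therefore contributes $\sum_sB_{m,m+s}\Delta\phi_s$.

Here $\Delta\phi_s=0$ unless $-\ell<s<3\ell$. The second difference of $\phi$ with step $1$ has total absolute value $4/\ell^2$, and $\Delta\phi$ is a sum of $k^2$ translates of it. Thus $\sum_s|\Delta\phi_s|\le4/K^2$, and these indices $m$ contribute at most $4K^{-2}Q(3\ell)$ in total.

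There are at most $5\ell$ other indices $m$, and by (3.4) each contributes at most $c\tau^\gamma$. Similarly, the terms $B_{n,n\pm k}$ with $n\notin J$ that occur in the definition of $Q$ add up to at most $c\ell\tau^\gamma$. Combining these bounds with (3.7) and maximizing over $k\le r$, we get
$$Q(r)\le\frac{c_0}K(rE+Q(r))+\frac{c_0}{K^2}Q(3Kr)+c_Kr(rt)^\gamma,\tag{3.9}$$
where $c_0$ does not depend on $K$. If $3Kr>N$, then (3.4) gives $Q(r)\le cN(rt)^\gamma\le3cKr(rt)^\gamma$. So (3.9) holds for every $r\ge1$.

**Step 4.** Since $\gamma<1$, we can choose $K$ so that
$$K\ge2c_0,\qquad\frac{4c_0}K\le\theta,\qquad\frac{6c_0}K(3K)^\gamma\le\frac12.$$
Then (3.9) yields
$$\frac{Q(r)}r\le\frac\theta2E+\frac{6c_0}K\cdot\frac{Q(3Kr)}{3Kr}+2c_K(rt)^\gamma.$$
Apply this successively with $r=1,3K,(3K)^2,\dots$. The function $Q$ is bounded, so summing the two geometric series gives $Q(1)\le\theta E+4c_Kt^\gamma$. ∎

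We can now prove the convergence theorem.

**Theorem 3.3.** *Let $1/3<\nu\le1$, and let $A:C\to H$ be monotone and $\nu$-Hölder with $VI(C,A)\ne\emptyset$. Let $\lambda_n=\lambda>0$, and let $\alpha_n,t_n\in(0,1)$ satisfy*

(C1) *$\alpha_n\to0$ and $\sum_nt_n\alpha_n=\infty$;*

(C2) *$\alpha_{n+1}-\alpha_n=o(t_n\alpha_n)$ and $t_{n+1}-t_n=o(t_n^2)$;*

(C3) *$t_n^\gamma=o(\alpha_n)$ for some $\gamma\in(0,1)$ with $\gamma\le\gamma(\nu)$.*

*Then the sequence (3.1) converges strongly to $P_{VI(C,A)}(u)$. For $u=0$ the limit is the minimum-norm solution of (1.1).*

*Proof.* After translating by $u$ and replacing $A$ by $\lambda A$, we may assume $u=0$ and $\lambda=1$. After decreasing $\nu$, we may assume $1/3<\nu<1/2$ and $\gamma=\gamma(\nu)$. Let $x^*=P_{VI(C,A)}(0)$. Since $t_n=o(\alpha_n)$, there is $n_0$ such that $t_n,\alpha_n\le1/2$ for $n\ge n_0$. We consider only such $n$.

**Step 1.** Put $\zeta_n=\langle z_n-y_n,d_n\rangle$, which is nonnegative by property (i), and
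$$g_n=\Phi(z_n)-\langle z_n,x_n\rangle+\tfrac12\|x_n\|^2=\zeta_n+\tfrac12\|d_n\|^2.$$
This is the regularized gap function of $\alpha_nI+(1-\alpha_n)A$ at $x_n$. By (3.2),
$$g_{n+1}-g_n=B_{n,n+1}+\beta_n\langle d_n,z_{n+1}-z_n\rangle-t_n(\zeta_n+\|d_n\|^2)+\tfrac12t_n^2\|d_n\|^2,$$
where
$$\langle d_n,z_{n+1}-z_n\rangle=(1-\alpha_n)(t_n\|d_n\|^2-D_n)-(\alpha_{n+1}-\alpha_n)\langle d_n,w_{n+1}\rangle.$$
Define
$$e_n=B_{n,n+1}-\tfrac14D_n+|\alpha_{n+1}-\alpha_n|\|d_n\|\|w_{n+1}\|+t_n^2\|d_n\|^2.$$
Then
$$g_{n+1}-g_n\le-t_n\zeta_n-t_n\alpha_n\|d_n\|^2-\tfrac12t_n^2\|d_n\|^2+e_n.$$
Next, $d_n=-f_n-(z_n-y_n)$ and $\langle a_n,x_n-x^*\rangle\ge\langle Ax^*,x_n-x^*\rangle\ge0$. Together with property (i), this gives
$$\begin{aligned}\langle d_n,x_n-x^*\rangle&\le\zeta_n-\alpha_n\langle x_n,x_n-x^*\rangle\\&=\zeta_n-\frac{\alpha_n}2(\|x_n-x^*\|^2+\|x_n\|^2-\|x^*\|^2).\end{aligned}$$
Put $V_n=2g_n+\frac12\|x_n-x^*\|^2$. Since $\alpha_n\le1/2$, the last two estimates imply
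$$\begin{aligned}g_{n+1}&\le(1-t_n\alpha_n)g_n+e_n,\\V_{n+1}&\le(1-t_n\alpha_n)V_n+\tfrac12t_n\alpha_n(\|x^*\|^2-\|x_n\|^2)+2e_n.\end{aligned}\tag{3.10}$$

**Step 2.** We bound the errors $e_n$ on blocks. Define
$$n_{j+1}=n_j+\lfloor1/(2t_{n_j})\rfloor,\qquad I_j=\{n_j,\dots,n_{j+1}\}.$$
By (C2), $1/t_{n+1}-1/t_n\to0$. Hence $t_n/t_{n_j}\to1$ uniformly for $n\in I_j$ as $j\to\infty$, and $\sum_{n\in I_j}t_n\to1/2$. Using (C2) again, $\alpha_n/\alpha_{n_j}\to1$ uniformly for $n\in I_j$. Put
$$\Gamma_{j,n}=1-\prod_{m=n_j}^{n-1}(1-t_m\alpha_m),\qquad\Gamma_j=\Gamma_{j,n_{j+1}}.$$
Then $\Gamma_j\sim\sum_{m=n_j}^{n_{j+1}-1}t_m\alpha_m\sim\alpha_{n_j}/2$, and so $\sum_j\Gamma_j=\infty$.

Let $R_j=1+\|x_{n_j}\|$. By (1.4), $\|a_n\|+\|y_n\|\le c(1+\|x_n\|)$ with $c$ independent of $n$. Thus $1+\|x_{n+1}\|\le(1+ct_n)(1+\|x_n\|)$. It follows that $\|x_n\|,\|y_n\|,\|a_n\|\le MR_j$ on $I_j$, with $M$ independent of $j$.

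The points $x_n/R_j$ are generated by (3.1) for the set $C/R_j$ and the mapping $x\mapsto A(R_jx)/R_j$. This mapping satisfies (1.4) with the same $L$. For large $j$, Lemma 3.2 therefore applies to every subinterval of $I_j$, with $t=\frac32t_{n_j}$ and $\alpha=2\alpha_{n_j}$. For each $\theta\in(0,1/4]$ and all $i<i'$ in $I_j$, it gives
$$\sum_{n=i}^{i'-1}(B_{n,n+1}-\tfrac14D_n)\le R_j^2\big(2\theta\alpha_{n_j}+\Lambda(\tfrac32t_{n_j})^\gamma\big).$$
The other two terms of $e_n$ are $o(t_n\alpha_n)R_j^2$. Since $\theta$ is arbitrary, (C3) provides numbers $\varepsilon_j\ge0$ with $\varepsilon_j\to0$ such that
$$\sum_{n=i}^{i'-1}e_n\le\varepsilon_j\Gamma_jR_j^2\qquad(i,i'\in I_j,\ i<i').\tag{3.11}$$

**Step 3.** Iterate (3.10) from $n_j$ to $n\in I_j$. The error $e_m$ is multiplied by $\prod_{m<l<n}(1-t_l\alpha_l)$. These weights lie in $[0,1]$ and increase with $m$, so by Abel summation the weighted sum also obeys the bound (3.11). With
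$$\kappa_j=\tfrac12\max_{n\in I_j}\max\{\|x^*\|^2-\|x_n\|^2,0\},$$
we obtain, for $n\in I_j$,
$$g_n\le(1-\Gamma_{j,n})g_{n_j}+\varepsilon_j\Gamma_jR_j^2,\tag{3.12}$$
$$V_n\le(1-\Gamma_{j,n})V_{n_j}+\Gamma_j(\kappa_j+2\varepsilon_jR_j^2).\tag{3.13}$$
For large $j$ we have $2\varepsilon_jR_j^2\le\frac12(1+V_{n_j})$, and hence
$$V_{n_{j+1}}\le(1-\tfrac12\Gamma_j)V_{n_j}+\tfrac12\Gamma_j(\|x^*\|^2+1).$$
So $\{R_j\}$ is bounded, and with it $\{x_n\}$, $\{y_n\}$ and $\{a_n\}$. Now (3.12) and Lemma 2.1 give $g_{n_j}\to0$, and then (3.12) gives $g_n\to0$. In particular, $d_n\to0$.

Let $v\in C$. Since $z_n-y_n=-a_n-\alpha_nw_n-d_n$, property (i) and monotonicity show that
$$\liminf_{n\to\infty}\langle Av,v-x_n\rangle\ge\liminf_{n\to\infty}\langle a_n,v-x_n\rangle\ge0.$$
By Lemma 2.2, every weak cluster point of $\{x_n\}$ lies in $VI(C,A)$. Hence $\liminf_n\|x_n\|\ge\|x^*\|$, and so $\kappa_j\to0$. Finally, (3.13) and Lemma 2.1 give $V_{n_j}\to0$, and then $V_n\to0$. Thus $x_n\to x^*$. ∎

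We turn to sharpness. We first construct an orbit, a pulse travelling along the real line, and then use Lemma 2.3 to fit a mapping to it.

**Lemma 3.4.** *Let admissible parameters be given, and let $\sigma_n\in(0,1]$ satisfy*
$$\alpha_n\le\sigma_n^2,\qquad1\le\sigma_n/\sigma_{n+1}\le1+t_n/2.\tag{3.14}$$
*In $H=\mathbb R\times L^2(\mathbb R)$ there are a bounded closed convex set $C\ni0$, points $x_n\in C$ with first coordinate $1$, and vectors $a_n$ such that*
$$x_{n+1}=\beta_nx_n+t_nP_C[(1-\alpha_n)(x_n-\lambda_na_n)]\tag{3.15}$$
*and the following holds. Put $x_\infty=a_\infty=0$, $\delta_{ij}=1-\prod_{n=i}^{j-1}\beta_n$ for finite $j$, and $\delta_{i\infty}=1$. There are $m,c>0$ such that, for $0\le i<j\le\infty$,*
$$\langle a_j-a_i,x_j-x_i\rangle\ge4m\sigma_i^2\delta_{ij}^2,\qquad\|a_j-a_i\|^2\le c\sigma_i^2\delta_{ij}.\tag{3.16}$$
*If $\sigma_n\equiv1$, then also*
$$\langle a_j-a_i,x_j-x_i\rangle\ge m\|x_j-x_i\|^2.\tag{3.17}$$

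*Proof.* Here $c$ denotes constants independent of the indices. Choose $m$ so that
$$\mu_n:=(1-\alpha_n)(1+m\lambda_n)-1\ge4\quad\text{for all }n.$$
Put $r_n=\sigma_n/\sigma_{n+1}$ and $G_n=r_n(1+t_n\mu_n)$. Then
$$1+4t_n\le G_n\le1+ct_n,\qquad1-t_n\le r_n\beta_n\le1-t_n/2.\tag{3.18}$$
Let $s_0=0$ and $s_{n+1}=s_n+\log G_n$. Define functions on $\mathbb R$ by
$$v_n(\xi)=\sqrt2\,e^{s_n-\xi}\mathbf 1_{[s_n,\infty)}(\xi),\qquad b_0=2\cdot\mathbf 1_{[-1,0)},$$
$$b_{n+1}=r_n\beta_nb_n+G_nv_n-v_{n+1}.$$
We have $\|v_n\|=1$. The function $G_nv_n-v_{n+1}$ is nonnegative, vanishes outside $[s_n,s_{n+1})$, and has squared norm $G_n^2-1$. Hence $b_n\ge0$, $b_n$ vanishes on $[s_n,\infty)$, and
$$\|b_{n+1}\|^2=(r_n\beta_n)^2\|b_n\|^2+G_n^2-1\le(1-t_n/2)\|b_n\|^2+ct_n.$$
So $\{b_n\}$ is bounded. Set
$$x_n=\big(1,\ \sigma_n(b_n+v_n)\big),\qquad a_n=m\big(-\sigma_n^2,\ \sigma_n(3b_n-v_n)\big).$$

The first coordinate of $(1-\alpha_n)(x_n-\lambda_na_n)$ is $1-\alpha_n+(\mu_n+\alpha_n)\sigma_n^2\ge1$. The second is
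$$\sigma_n(1+\mu_n)v_n-\sigma_n(1-\alpha_n)(3m\lambda_n-1)b_n,$$
where $3m\lambda_n>1$. The projection of this vector onto $[0,1]\times\{f\in L^2:f\ge0\}$ is therefore $y_n=(1,\sigma_n(1+\mu_n)v_n)$. The definition of $b_{n+1}$ says precisely that $x_{n+1}=\beta_nx_n+t_ny_n$. Let $C$ be the intersection of that set with a closed ball about $0$ containing all $x_n$ and $y_n$. The projections are unchanged, so (3.15) holds.

Next we note that
$$4(r_n\beta_n)^2(1-\omega)+G_n^2-1\ge4(1-\omega G_n^{-1/2}),\qquad0\le\omega\le1.\tag{3.19}$$
Indeed, put $s=G_n-1\ge4t_n$. The left side is at least $4(1-2t_n)(1-\omega)+2s$, and the right side is at most $4(1-\omega)+2\omega s$. The difference of these bounds is $(1-\omega)(2s-8t_n)\ge0$. Taking $\omega=0$, we get $\|b_n\|^2\ge4$ by induction.

Fix $i<j<\infty$, and write
$$\delta=\delta_{ij},\qquad\varepsilon=1-e^{s_i-s_j}=1-\langle v_i,v_j\rangle,\qquad E_n=\int_{s_i}^{s_n}b_n^2\,d\xi\quad(n\ge i).$$
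Then $E_i=0$ and $E_{n+1}=(r_n\beta_n)^2E_n+G_n^2-1$. Induction with (3.19) gives $E_n\ge4(1-e^{(s_i-s_n)/2})$. In particular,
$$E_j\ge4(1-\sqrt{1-\varepsilon})\ge2\varepsilon+\varepsilon^2/2.$$
Put $U=\sigma_jb_j-\sigma_ib_i$ and $Z=\sigma_jv_j-\sigma_iv_i$. On $(-\infty,s_i)$ we have $U=-\delta\sigma_ib_i$ and $Z=0$. Also $0\le\sigma_i-\sigma_j\le\delta\sigma_i$ by (3.18). Therefore
$$\begin{aligned}\|U\|^2&=\delta^2\sigma_i^2\|b_i\|^2+\sigma_j^2E_j\ge4(\sigma_i-\sigma_j)^2+\sigma_j^2(2\varepsilon+\varepsilon^2/2),\\\|Z\|^2&=(\sigma_i-\sigma_j)^2+2\sigma_i\sigma_j\varepsilon\le3(\sigma_i-\sigma_j)^2+\sigma_j^2(2\varepsilon+\varepsilon^2/2).\end{aligned}\tag{3.20}$$
Thus $\|U\|\ge\|Z\|$. Since $x_j-x_i=(0,U+Z)$, it follows that
$$\begin{aligned}\langle a_j-a_i,x_j-x_i\rangle&=m\|U+Z\|^2+2m(\|U\|^2-\|Z\|^2)\\&\ge m\|x_j-x_i\|^2\ge4m\sigma_i^2\delta^2.\end{aligned}$$

Let $T=\sum_{n=i}^{j-1}t_n$. By (3.18) and the boundedness of $\{b_n\}$, both $\varepsilon$ and $E_j$ are at most $c\min\{T,1\}$. Moreover, $\delta\ge1-e^{-T}\ge\frac12\min\{T,1\}$. The equalities in (3.20), together with $\sigma_i^2-\sigma_j^2\le2\delta\sigma_i^2$, now give $\|a_j-a_i\|^2\le c\sigma_i^2\delta$.

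For $j=\infty$, the assertions follow from $\|a_i\|^2\le c\sigma_i^2$ and
$$\langle a_i,x_i\rangle=m\sigma_i^2(3\|b_i\|^2-2)\ge m\sigma_i^2(2+\|b_i\|^2),$$
since $\|x_i\|^2=2+\|b_i\|^2$ when $\sigma_i=1$. ∎

**Theorem 3.5.** *For every admissible choice of parameters there are a bounded closed convex set $C\subset H=\mathbb R\times L^2(\mathbb R)$, a strongly monotone $\frac13$-Hölder mapping $A:H\to H$ with $VI(C,A)=\{0\}$, a point $x_0\in C$ and a unit vector $e$, such that the sequence (3.1) with $u=0$ satisfies*
$$\langle x_n,e\rangle=1,\quad\forall n\ge0.$$
*In particular, no weak cluster point of the iterates, or of convex combinations of them, solves (1.1).*

*Proof.* Apply Lemma 3.4 with $\sigma_n\equiv1$, and put $a_n'=a_n-\frac m2x_n$ for $0\le n\le\infty$. By (3.17), $m\|x_j-x_i\|\le\|a_j-a_i\|$. Hence (3.16) and (3.17) give
$$\|a_j'-a_i'\|^4\le c\delta_{ij}^2,\qquad\langle a_j'-a_i',x_j-x_i\rangle\ge\tfrac12\langle a_j-a_i,x_j-x_i\rangle\ge2m\delta_{ij}^2.$$
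Lemma 2.3 with $\kappa=4$ provides a monotone $\frac13$-Hölder mapping $A'$ with $A'x_n=a_n'$ and $A'0=0$. The mapping $A=A'+\frac m2I$ is strongly monotone and $\frac13$-Hölder. Since $A0=0$, we have $VI(C,A)=\{0\}$. Since $Ax_n=a_n$, (3.15) shows that $\{x_n\}$ is the sequence (3.1). Take $e=(1,0)$. ∎

With a decaying amplitude, the same orbit shows that the exponent $\gamma(\nu)$ is exact.

**Theorem 3.6.** *Let $0<\nu\le1$ and $p,q,\lambda>0$. The parameters*
$$\alpha_n=(n+2)^{-p},\qquad\beta_n=1-(n+2)^{-q},\qquad\lambda_n=\lambda$$
*are $\nu$-universal if and only if $p+q\le1$ and $p<\gamma(\nu)q$.*

*Proof.* Suppose that (1.5) holds. Then $\nu>1/3$ and $q<1$. Conditions (C1) and (C2) follow, and (C3) holds for any $\gamma$ with $p/q<\gamma<\gamma(\nu)$. So Theorem 3.3 applies.

For the converse, take $u=0$. If $p+q>1$, let $C=H=\mathbb R$, $A=0$ and $x_0=1$. Then $x_n=\prod_{k<n}(1-t_k\alpha_k)$ does not tend to $0$. It remains to consider $p+q\le1$ and $p\ge\gamma(\nu)q$.

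**Case 1:** $\nu\le1/3$. This is covered by Theorem 3.5.

**Case 2:** $1/3<\nu<1/2$. Put $\gamma=\gamma(\nu)$ and $\sigma_n=\sqrt{\alpha_n}$. Then (3.14) holds, because
$$\Big(1+\frac1{n+2}\Big)^{p/2}\le1+\frac1{2(n+2)}\le1+\frac{t_n}2.$$
Take the orbit of Lemma 3.4. For $i<j\le\infty$ we have $\sigma_i^2\le t_i^\gamma\le\delta_{ij}^\gamma$. Let $\kappa=1+1/\nu\in(3,4)$, so that $\kappa/2=1+1/(1+\gamma)$. By (3.16),
$$\|a_j-a_i\|^\kappa\le c\,\sigma_i^2\delta_{ij}(\sigma_i^2\delta_{ij})^{1/(1+\gamma)}\le c\,\sigma_i^2\delta_{ij}^2\le\frac c{4m}\langle a_j-a_i,x_j-x_i\rangle.$$
Lemma 2.3 gives a monotone $\nu$-Hölder mapping with $Ax_n=a_n$ and $A0=0$. The minimum-norm solution is $0$, but $\|x_n\|\ge1$ for all $n$.

**Case 3:** $\nu\ge1/2$. Here $\alpha_n\le t_n$. Let $C=H=\mathbb C$, regarded as a real plane, and let $Ax=\mathrm i\omega x$, where $\omega>0$ and $(1-\alpha_0)^2\lambda^2\omega^2\ge2$. This mapping is monotone and Lipschitz, and $VI(C,A)=\{0\}$. However,
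$$|x_{n+1}|^2=[(1-t_n\alpha_n)^2+t_n^2(1-\alpha_n)^2\lambda^2\omega^2]\,|x_n|^2\ge|x_n|^2,$$
so $x_n\not\to0$ if $x_0\ne0$. ∎

Theorems 3.3 and 3.5 together answer Question 1.1 on the Hölder scale.

**Corollary 3.7.** *Let $0<\nu\le1$. Admissible $\nu$-universal parameters exist if and only if $\nu>1/3$. For every $\lambda>0$, the choice*
$$\alpha_n=\frac1{\log(n+3)},\qquad\beta_n=1-\frac1{\sqrt{n+2}},\qquad\lambda_n=\lambda$$
*is $\nu$-universal for all $\nu>1/3$.*

**Remark 3.8.** Theorem 3.3 does not extend to (1.2) with an arbitrary nonexpansive $S$, even for linear $A$. In $C=H=\mathbb C$ take $u=0$, $Ax=\mathrm ix$ and $Sx=(1+\mathrm i\lambda)x/\sqrt{1+\lambda^2}$. Then $F(S)\cap VI(C,A)=\{0\}$, while (1.2) reads
$$x_{n+1}=\big[\beta_n+t_n(1-\alpha_n)\sqrt{1+\lambda^2}\,\big]x_n.$$
Under (C1), this sequence is unbounded whenever $x_0\ne0$.

**Remark 3.9.** Our counterexamples for $\nu<1/2$ are infinite-dimensional, and the mapping depends on the given parameters. We do not know whether the threshold $1/3$ can be lowered in a fixed finite dimension.

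## REFERENCES

1. A. B. Bakushinskii and B. T. Polyak, On the solution of variational inequalities, *Soviet Math. Dokl.*, **15** (1974), 1705-1710.
2. R. I. Boţ, E. R. Csetnek and D. Meier, Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces, *Optim. Methods Softw.*, **34** (2019), 489-514.
3. R. E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, *J. Math. Anal. Appl.*, **48** (1974), 114-126.
4. X. Chen, C. T. Kelley and L. Wang, A projection Anderson acceleration algorithm for non-quasi-monotone variational inequalities with Hölder continuous terms, arXiv:2610.18370, 2026.
5. P. Constantin, W. E and E. S. Titi, Onsager's conjecture on the energy conservation for solutions of Euler's equation, *Comm. Math. Phys.*, **165** (1994), 207-209.
6. M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.*, **53** (1992), 99-110.
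7. M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, Princeton, 1983.
8. M. Hough, Convergence of the Frank-Wolfe algorithm for monotone variational inequalities, arXiv:2603.12104, 2026.
9. D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.
10. B. Knaster, C. Kuratowski and S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe, *Fund. Math.*, **14** (1929), 132-137.
11. I. V. Konnov, Descent method for nonsmooth variational inequalities, *Comput. Math. Math. Phys.*, **46** (2006), 1186-1192.
12. G. J. Minty, On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions, *Bull. Amer. Math. Soc.*, **76** (1970), 334-339.
13. B. Panicucci, M. Pappalardo and M. Passacantando, A globally convergent descent method for nonsmooth variational inequalities, *Comput. Optim. Appl.*, **43** (2009), 197-211.
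14. I. J. Schoenberg, Metric spaces and positive definite functions, *Trans. Amer. Math. Soc.*, **44** (1938), 522-536.
15. W. Takahashi and M. Toyoda, Weak convergence theorems for nonexpansive mappings and monotone mappings, *J. Optim. Theory Appl.*, **118** (2003), 417-428.
16. H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, **66** (2002), 240-256.
17. X. Xu and H. K. Xu, Regularization and iterative methods for monotone variational inequalities, *Fixed Point Theory Appl.*, **2010** (2010), Article ID 765206.
18. Y. Yao, Y.-C. Liou and C.-P. Chen, Algorithms construction for nonexpansive mappings and inverse-strongly monotone mappings, *Taiwanese J. Math.*, **15** (2011), 1979-1998.
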